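# A SHORT PROOF OF THE CONVERGENCE OF TANAKA'S LEARNING ALGORITHM FOR 2-PERSON ZERO-SUM MARKOV GAMES WITH AVERAGE REWARD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tanaka proved that a regularized learning algorithm for a zero-sum Markov game with expected average reward converges with probability one to optimal stationary strategies. We give a short, self-contained proof. The strategies are compared with an explicit point, affine in the two regularization parameters, which is built from one Lagrange multiplier. No study of the saddle points of the regularized games is needed. The proof removes one hypothesis of the theorem and identifies the limit. Convergence in mean square and an estimate of the probability of error follow from the same inequality.

## 1. Introduction

The subject of this paper is the main theorem of Tanaka [8, Theorem 4.1], which carries a result of Tanaka and Homma [9] from discounted to average rewards. At every state, two players receive noisy payoffs from a teacher and take projected gradient steps. They keep all probabilities at least $\varepsilon$ and use a quadratic penalty of weight $\delta$. The theorem says that, if $\varepsilon$ and $\delta$ tend to zero suitably, their strategies converge with probability one to optimal stationary strategies.

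The proof in [8] follows the saddle point of the regularized game as $\varepsilon$ and $\delta$ vary. Its difficult part lies in two lemmas quoted without proof from Nazin and Poznyak [7]: this saddle point converges, and it is a Lipschitz function of $(\varepsilon,\delta,\varepsilon/\delta)$. (We know [7] only through these quotations.) The usual estimate from strong monotonicity cannot replace the second lemma, since it gives increments of order $|\delta_{n+1}-\delta_n|/\delta_n$, whose sum diverges whenever $\delta_n\to0$.

The later results known to us do not contain the theorem. Tatarenko and Kamgarpour [12] treat a related algorithm for monotone games, but assume, among other things, that $\varepsilon_n/\delta_n\to0$ and $\sum|\delta_n-\delta_{n-1}|^2/(\delta_n^3\gamma_n)<\infty$, where $\gamma_n$ is the step size. Cai, Luo, Wei and Zheng [3] and Zhang [15] obtain rates for other algorithms. In [15] the moving equilibrium is replaced by a reference policy updated with exact payoffs.

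We replace the regularized saddle point by a formula. We choose the limit $(p^*,q^*)$ in advance as the solution of a quadratic program, take a multiplier $\lambda$ of that program, and compare the strategies with
$$w=\varepsilon\mathbf 1+\delta\lambda+(ap^*,bq^*),$$
where $a$ and $b$ are normalizing factors. This point is affine in $(\varepsilon,\delta)$, so its Lipschitz continuity needs no proof. The one inequality required of it follows from complementary slackness. Both lemmas of [7] thus become unnecessary, and so does the hypothesis in [8] that $\varepsilon_n/\delta_n$ has bounded variation.

The use of a multiplier of the selection problem comes from the theory of exact regularization, due to Mangasarian and Meyer [6] and Friedlander and Tseng [5]. See [4] for variational inequalities and [1] for exactness in bilinear games. The comparison of projected gradient steps with a moving point is standard [8, 16]. What we believe to be new is the point $w$ and its inequality, Lemma 1. Beyond elementary facts, we use only the minimax theorem for matrices, the multiplier rule for linear constraints, and the convergence of $L^2$-bounded martingales.

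Section 2 reduces the Markov game to matrix games, with proofs. Section 3 constructs the comparison point. Section 4 describes the algorithm and proves the main theorem, and then derives the error estimate and the convergence in mean square.

## 2. Preliminaries

The state space is $S=\{1,\dots,s\}$. At state $l$, players I and II choose actions $i\in\{1,\dots,m_l\}$ and $j\in\{1,\dots,n_l\}$. Then II pays $r(l,i,j)$ to I, and the next state is $l'$ with probability $P(l'\mid l,i,j)$. For strategies $\pi,\sigma$, which may depend on the history, let $I_n(\pi,\sigma)$ be the expected total reward of stages $0,\dots,n$. Stationary strategies $p^*,q^*$ are optimal, and the game has value $d$, provided that
$$\limsup_{n\to\infty}\frac{I_n(\pi,q^*)}{n+1}\le d\le\liminf_{n\to\infty}\frac{I_n(p^*,\sigma)}{n+1}\tag{2.1}$$
for all $\pi,\sigma$ and all initial states.

We write $\mathbf 1$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are coordinatewise. For $v\in\mathbb R^s$, define the matrices $G_l(v)$ and the vector $Tv$ by
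$$G_l(v)_{ij}=r(l,i,j)+\sum_{l'}P(l'\mid l,i,j)\,v_{l'},\qquad (Tv)_l=\max_p\min_q\,p^\top G_l(v)q,$$
where $p,q$ range over probability vectors.

The two theorems of this section are known [10, 11], and the contraction argument goes back to White [13]. We include their proofs for completeness.

**THEOREM 2.1.** *Suppose that $Tv^*=v^*+d\mathbf 1$ and that $(p_l^*,q_l^*)$ is a saddle point of $G_l(v^*)$ for every $l$. Then $p^*=(p_l^*)$ and $q^*=(q_l^*)$ satisfy (2.1).*

PROOF. Let $l_t$ and $r_t$ be the state and the reward at stage $t$. Under $(p^*,\sigma)$, the conditional mean of $r_t+v^*_{l_{t+1}}$ given the history up to $l_t$ is at least $d+v^*_{l_t}$. Summing the expectations gives $I_n(p^*,\sigma)\ge(n+1)d-2\max_l|v_l^*|$. The argument for II is symmetric. ∎

The standing assumption of [8] is in force from now on.

**ASSUMPTION.** For some integer $u\ge0$, some $\alpha\in(0,1]$ and some state $l^*$, the system is at $l^*$ after $u+1$ transitions with probability at least $\alpha$, whatever the initial state and the Markov strategies.

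**THEOREM 2.2.** *For any $v^{(0)}\in\mathbb R^s$, put*
$$v^{(n+1)}=Tv^{(n)}-(Tv^{(n)})_{l^*}\mathbf 1.\tag{2.2}$$
*Then there are $v^*$, $d$ and $\rho\in(0,1)$ such that $Tv^*=v^*+d\mathbf 1$ and $\|v^{(n)}-v^*\|=O(\rho^n)$.*

PROOF. Take $v,v'\in\mathbb R^s$ and put $x=v-v'$. At each state let I play optimally for $G_l(v)$ and II optimally for $G_l(v')$. If $Q$ is the resulting transition matrix, then
$$Tv-Tv'\le Qx.\tag{2.3}$$
Applying this $u+1$ times and using the Assumption, we get
$$T^{u+1}v-T^{u+1}v'\le Q_0\cdots Q_u\,x\le\big(\alpha x_{l^*}+(1-\alpha)\max_l x_l\big)\mathbf 1 .$$
Exchanging $v$ and $v'$ gives the lower bound with $\min$ in place of $\max$. Hence $T^{u+1}$ contracts the seminorm $\operatorname{sp}(x)=\max_l x_l-\min_l x_l$ by the factor $1-\alpha$.

Since $T(v+c\mathbf 1)=Tv+c\mathbf 1$, it follows that $\operatorname{sp}(v^{(n+1)}-v^{(n)})=O(\rho^n)$ for some $\rho\in(0,1)$. For $n\ge1$ we have $v^{(n)}_{l^*}=0$, so the same bound holds in norm. Thus $v^{(n)}$ tends to some $v^*$ at the stated rate. By (2.3), $T$ is continuous, and we may pass to the limit in (2.2). ∎

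It therefore suffices to show that, at each state $l$, the learned strategies converge to a saddle point of the *modified matrix game* $G_l(v^*)$.

## 3. A Comparison Point for the Regularized Matrix Game

Fix a state $l$ and write $m=m_l$, $k=n_l$. Subtract $d+v_l^*$ from every entry of $G_l(v^*)$. The resulting matrix $G$ has value zero and the same saddle points. For $z=(p,q)\in\mathbb R^m\times\mathbb R^k$, put
$$Fz=(-Gq,\;G^\top p),\qquad Z_\varepsilon=\Big\{z\ge\varepsilon\mathbf 1:\ \sum_ip(i)=\sum_jq(j)=1\Big\}.$$
Then $F^\top=-F$, the diameter of $Z_0$ is at most $2$, and the saddle points of $G$ form the nonempty polytope
$$Z^*=\{z\in Z_0:\ Fz\ge0\}.$$

Given $\mu\ge0$, let $z^*=(p^*,q^*)$ minimize $\varphi(z)=\frac12\|z+\mu F\mathbf 1\|^2$ on $Z^*$. In other words, $p^*$ is the optimal strategy of I nearest to $\mu G\mathbf 1$, and $q^*$ is the optimal strategy of II nearest to $-\mu G^\top\mathbf 1$.

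All the constraints are linear, so the multiplier rule holds without a constraint qualification [2, Section 3.4]. It gives a vector $\lambda\ge0$, orthogonal to $Fz^*$, such that $\langle\nabla\varphi(z^*)-F^\top\lambda,\,z-z^*\rangle\ge0$ on $Z_0$. With $h=z^*+\mu F\mathbf 1+F\lambda$, this reads
$$\lambda\ge0,\qquad\langle\lambda,Fz^*\rangle=0,\qquad\langle h,z-z^*\rangle\ge0\quad(z\in Z_0).\tag{3.1}$$

Define
$$w=w(\varepsilon,\delta)=\varepsilon\mathbf 1+\delta\lambda+(ap^*,bq^*),\tag{3.2}$$
where
$$a=1-m\varepsilon-\delta\sum_{i\le m}\lambda_i,\qquad b=1-k\varepsilon-\delta\sum_{i>m}\lambda_i .$$
Each of the two blocks of $w$ sums to one, $w$ is affine in $(\varepsilon,\delta)$, and $w(0,0)=z^*$. Below, $C$ denotes nonrandom constants, independent of $\varepsilon$, $\delta$, $z$ and the stage $n$.

**LEMMA 1.** *Let $\varepsilon,\delta>0$ be so small that $a,b\ge0$, and put $\eta=\varepsilon+\delta+|\varepsilon/\delta-\mu|$. Then $w\in Z_\varepsilon$, and*
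$$\langle Fz+\delta z,\;z-w\rangle\ge\delta\|z-w\|^2-C\delta\eta\qquad\text{for all }z\in Z_\varepsilon.\tag{3.3}$$

PROOF. That $w\in Z_\varepsilon$ is clear from (3.2). Put
$$g=F(ap^*,bq^*)=(-bGq^*,\;aG^\top p^*).$$
The blocks of $g$ are nonnegative multiples of those of $Fz^*$. The vector $Fz^*\ge0$ is orthogonal to $z^*\ge0$ by skew-symmetry and to $\lambda\ge0$ by (3.1), so it vanishes on both their supports. Hence $g\ge0$, and $g$ vanishes on the support of $w-\varepsilon\mathbf 1$.

By (3.2),
$$Fw+\delta w=g+\delta h+f,\qquad f=(\varepsilon-\mu\delta)F\mathbf 1+\delta(w-z^*).$$
Since $\|w-z^*\|\le C(\varepsilon+\delta)$, the three terms satisfy
$$\begin{aligned}
\langle g,z-w\rangle&=\langle g,z-\varepsilon\mathbf 1\rangle\ge0,\\
\langle h,z-w\rangle&\ge\langle h,z^*-w\rangle\ge-C\eta,\\
\langle f,z-w\rangle&\ge-2\|f\|\ge-C\delta\eta,
\end{aligned}$$
where the second line uses (3.1). Thus $\langle Fw+\delta w,z-w\rangle\ge-C\delta\eta$. Adding the identity $\langle F(z-w)+\delta(z-w),z-w\rangle=\delta\|z-w\|^2$ gives (3.3). ∎

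**REMARK 1.** The point $z^*$ is the limit meant in [8]. Indeed, let $\hat z$ be the saddle point on $Z_\varepsilon$ of the regularized payoff $p^\top Gq-\frac\delta2(\|p\|^2-\|q\|^2)$. By its first-order conditions, the left side of (3.3) is nonpositive at $z=\hat z$. So $\|\hat z-w\|^2\le C\eta$, and $\hat z\to z^*$ as $\eta\to0$. This recovers [8, Lemma 1], which we shall not need.

## 4. Description and Convergence of the Learning Algorithm

We recall the algorithm (4.2) of [8]. The teacher computes the vectors $v^{(n)}$ by (2.2). Each state $l$ has its own numerical sequences $\gamma_n,\delta_n,\varepsilon_n$ and its own strategies $z_n=(p_n,q_n)\in Z_{\varepsilon_n}$. We omit the index $l$ from these. Let $\mathcal F_n$ be the history up to stage $n$.

At stage $n+1$, given $\mathcal F_n$, the players draw actions $i$ and $j$ independently from $p_n$ and $q_n$. The teacher reports $X_n$ to I and $Y_n$ to II, where
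$$E[X_n\mid\mathcal F_n,i,j]=G_l(v^{(n)})_{ij}=-E[Y_n\mid\mathcal F_n,i,j]$$
and the conditional variances are bounded by a constant. (The conditioning on the past is left implicit in [8].) The new strategies are
$$\begin{aligned}
p_{n+1}&=\Pi\big[p_n+\gamma_n\big(X_n/p_n(i)-\delta_n\big)\tilde e_i\big],\\
q_{n+1}&=\Pi\big[q_n+\gamma_n\big(Y_n/q_n(j)-\delta_n\big)\tilde e_j\big].
\end{aligned}\tag{4.1}$$
Here $\Pi$ is the Euclidean projection onto the probability vectors whose coordinates are all at least $\varepsilon_{n+1}$. The vector $\tilde e_i\in\mathbb R^m$ has $i$-th coordinate $1$ and all other coordinates $-1/(m-1)$, and $\tilde e_j\in\mathbb R^k$ is defined likewise.

We need a standard fact about sequences (compare [14]).

**LEMMA 2.** *Suppose that, for all large $n$, $W_n\ge0$, $\tau_n\in[0,1]$ and*
$$W_{n+1}\le(1-\tau_n)W_n+\tau_n\beta_n+\xi_n .$$
*If $\sum\tau_n=\infty$, $\beta_n\to0$ and $\sum\xi_n$ converges, then $W_n\to0$.*

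PROOF. Put $t_n=\sum_{j\ge n}\xi_j$ and $U_n=W_n+t_n$. Then $t_n\to0$ and $U_{n+1}\le(1-\tau_n)U_n+\tau_n(\beta_n+t_n)$. For any $c>0$, therefore, $U_{n+1}-c\le(1-\tau_n)(U_n-c)$ for all large $n$. Since $\sum\tau_n=\infty$, we get $\limsup W_n=\limsup U_n\le c$. ∎

**THEOREM 4.1.** *Let the following hold at every state:*

(a) $\gamma_n>0$, $\delta_n>0$, $0<\varepsilon_n<\min\{1/m,1/k\}$, $\varepsilon_n\to0$, $\delta_n\to0$;

(b) $\varepsilon_n/\delta_n\to\mu\in[0,\infty)$;

(c) $\sum\gamma_n\delta_n=\infty$;

(d) $\sum\gamma_n^2/\varepsilon_n<\infty$;

(e) $\sum|\varepsilon_{n+1}-\varepsilon_n|<\infty$;

(f) $\sum|\delta_{n+1}-\delta_n|<\infty$.

*Then, for any $v^{(0)}$ and any initial strategies $z_0\in Z_{\varepsilon_0}$, the sequence $z_n$ at each state converges with probability one to the point $z^*$ of Section 3. These limits form a pair of optimal stationary strategies of the Markov game.*

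**REMARK 2.** This is [8, Theorem 4.1] without its condition

(g) $\sum|\varepsilon_{n+1}/\delta_{n+1}-\varepsilon_n/\delta_n|<\infty$.

The sequences and $\mu$ may depend on the state, and no relation between different states is required.

PROOF OF THEOREM 4.1. Fix a state. Put $\kappa_m=m/(m-1)$ for $m\ge2$ and $\kappa_1=1$, and let $e_i$ be the $i$-th unit vector. Then $\tilde e_i-\kappa_me_i$ is a multiple of $\mathbf 1$, and adding such a multiple to the argument of $\Pi$ does not change its value. So the two increments in (4.1) may be replaced by $\kappa_m\gamma_n$ and $\kappa_k\gamma_n$ times the two blocks of
$$H_n=\big((X_n/p_n(i)-\delta_n)e_i,\ (Y_n/q_n(j)-\delta_n)e_j\big).$$
Averaging over $i,j$ and using $z_n\ge\varepsilon_n\mathbf 1$, we find
$$\begin{gathered}
\bar H_n:=E[H_n\mid\mathcal F_n]=\big(G_l(v^{(n)})q_n,\,-G_l(v^{(n)})^\top p_n\big)-\delta_nz_n,\\
E\|H_n\|^2\le C/\varepsilon_n .
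\end{gathered}\tag{4.2}$$

Put $\tau_n=2\gamma_n\delta_n$. By (a) and (d), $\gamma_n\to0$. Hence there is $n_0$ such that, for $n\ge n_0$, we have $\tau_n\le1$ and Lemma 1 applies to $(\varepsilon_n,\delta_n)$. We consider only such $n$, and write $w_n,\eta_n$ for the corresponding $w,\eta$. Define
$$\|(p,q)\|_*^2=\|p\|^2/\kappa_m+\|q\|^2/\kappa_k,\qquad W_n=\|z_n-w_n\|_*^2 .$$
Note that $\frac12\|z\|^2\le\|z\|_*^2\le\|z\|^2$.

Since $w_{n+1}\in Z_{\varepsilon_{n+1}}$, neither projection increases the distance to the corresponding block of $w_{n+1}$. Therefore
$$\begin{aligned}
W_{n+1}&\le\|z_n-w_{n+1}\|_*^2+2\gamma_n\langle H_n,z_n-w_{n+1}\rangle+2\gamma_n^2\|H_n\|^2\\
&\le W_n+2\gamma_n\langle H_n,z_n-w_n\rangle+3\gamma_n^2\|H_n\|^2+6\|w_{n+1}-w_n\|.
\end{aligned}\tag{4.3}$$
The second line uses $\operatorname{diam}Z_0\le2$ and $2\gamma_n\langle H_n,w_n-w_{n+1}\rangle\le\gamma_n^2\|H_n\|^2+\|w_n-w_{n+1}\|^2$.

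By (4.2) and Theorem 2.2,
$$\bar H_n=-(Fz_n+\delta_nz_n)+(d+v_l^*)(\mathbf 1,-\mathbf 1)+O(\rho^n).$$
The middle term is orthogonal to $z_n-w_n$, so Lemma 1 gives
$$\langle\bar H_n,z_n-w_n\rangle\le-\delta_nW_n+C\delta_n\eta_n+C\rho^n .$$
Insert this in (4.3) and recall that $w$ is affine. With $M_n=2\gamma_n\langle H_n-\bar H_n,z_n-w_n\rangle$, we obtain
$$W_{n+1}\le(1-\tau_n)W_n+C\tau_n\eta_n+\xi_n,\tag{4.4}$$
where
$$\xi_n=M_n+3\gamma_n^2\|H_n\|^2+C\big(|\varepsilon_{n+1}-\varepsilon_n|+|\delta_{n+1}-\delta_n|+\gamma_n\rho^n\big).$$

The series $\sum\xi_n$ converges with probability one. Indeed, the $M_n$ are martingale differences with $\sum EM_n^2\le C\sum\gamma_n^2/\varepsilon_n<\infty$. The nonnegative series $\sum\gamma_n^2\|H_n\|^2$ has finite mean by (4.2) and (d). The remaining terms are summable by (e), (f) and $\gamma_n\to0$.

Moreover, $\eta_n\to0$ by (a) and (b), and $\sum\tau_n=\infty$ by (c). Lemma 2, applied to each sample path, gives $W_n\to0$ with probability one. Since $w_n\to z^*$, it follows that $z_n\to z^*$. The limits are optimal by Theorem 2.1. ∎

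The proof of the main theorem is complete. For the two supplements, take expectations in (4.4):
$$EW_{n+1}\le(1-\tau_n)EW_n+C\theta_n\qquad(n\ge n_0),\tag{4.5}$$
where
$$\theta_n=\tau_n\eta_n+\gamma_n^2/\varepsilon_n+|\varepsilon_{n+1}-\varepsilon_n|+|\delta_{n+1}-\delta_n|+\gamma_n\rho^n .$$
The derivation of (4.5) used only (a), (b) and $\gamma_n\to0$. We take $n_0$ common to all states.

The first supplement bounds the probability of error when learning is stopped. It is an analogue of [8, Theorem 4.2] and is not claimed to imply that bound: the variation of $\varepsilon_n/\delta_n$ is absent, but the bias $\eta_n$ enters to the first power rather than the second.

**THEOREM 4.2.** *Under (a)–(f), for $t>0$ and $n\ge n_0$,*
$$P\Big[\sum_{l\in S}\big(\|p_n-p^*\|+\|q_n-q^*\|\big)\ge t\Big]\le\frac C{t^2}\sum_{l\in S}\big(B_n+(\varepsilon_n+\delta_n)^2\big),$$
*where $C$ is independent of $t$ and, at each state,*
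$$B_n=\prod_{j=n_0}^{n-1}(1-\tau_j)+\sum_{i=n_0}^{n-1}\theta_i\prod_{j=i+1}^{n-1}(1-\tau_j)\longrightarrow0 .$$

PROOF. We have $B_{n_0}=1$ and $B_{n+1}=(1-\tau_n)B_n+\theta_n$. Hence $EW_n\le CB_n$ by (4.5), and $B_n\to0$ by Lemma 2. Now use $\|z_n-z^*\|^2\le4W_n+C(\varepsilon_n+\delta_n)^2$ and the inequalities of Cauchy–Schwarz and Chebyshev. ∎

Under (a)–(f) the convergence also holds in mean square, since $z_n$ is bounded. The second supplement gives this conclusion without the summability conditions (d)–(f).

**THEOREM 4.3.** *Suppose that, at every state, (a)–(c) hold and*
$$\frac{\gamma_n^2/\varepsilon_n+|\varepsilon_{n+1}-\varepsilon_n|+|\delta_{n+1}-\delta_n|}{\gamma_n\delta_n}\longrightarrow0.\tag{4.6}$$
*Then $E\|z_n-z^*\|^2\to0$ at every state.*

PROOF. Condition (4.6) gives first $\gamma_n\to0$ and then $\delta_{n+1}/\delta_n\to1$. Hence $\rho^n/\delta_n\to0$, and so $\theta_n/\tau_n\to0$. Lemma 2 with $\xi_n=0$, applied to (4.5), gives $EW_n\to0$. Finally, $w_n\to z^*$. ∎

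This contains [8, Theorem 4.3], since conditions (e′), (g′) and (h′) of that theorem already imply (4.6).

We close with sequences showing that the removal of (g) enlarges the scope of the main theorem. With $N=n+2$ and a small $c>0$, take
$$\gamma_n=N^{-3/4},\qquad\delta_n=N^{-1/4},\qquad\varepsilon_n=c\,\delta_n\big(1+(-1)^n/N\big).$$
Then $\mu=c$ and $\gamma_n\delta_n=1/N$, and the terms of the series in (d), (e) and (f) are $O(N^{-5/4})$. So Theorem 4.1 applies. The terms of the series in (g), however, exceed $c/N$.
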